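# Binary Discrete Kernels are Universal Exactly for Non-lattice Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Liao and Couillet's spiked approximation of the kernel matrix $\{f(\mathbf x_i^\top\mathbf x_j/\sqrt p)/\sqrt p\}$ extends beyond Gaussian data. For $f$ of bounded variation, it holds for all their mixtures if and only if the noise is non-lattice or the Fourier transform of $df$ vanishes at infinity. It therefore fails for every kernel with a jump on every lattice law. For scalar covariances we give the correct equivalent, in which the signal is rounded to the lattice. At any signal-to-noise ratio, a fixed ternary kernel can then carry no information in most dimensions $p$ and cluster almost perfectly in a positive fraction of them.

## 1 Introduction

Random matrix predictions are useful in learning largely because they depend little on the law of the data. For inner-product kernel matrices, the limiting eigenvalue distribution is universal in this sense, even for rough kernel functions [CS13, DV13, DLMY23].

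Spectral clustering, however, relies on isolated eigenvalues. Liao and Couillet [LC19] stated that these are universal as well. Under a two-class mixture, the kernel matrix should equal its null version plus an explicit low-rank term, up to a vanishing error in operator norm. Only three Gaussian moments of $f$ would then matter, so that a ternary function could replace a cubic one. Liao, Couillet and Mahoney [LCM21] stated phase transitions for quantized kernels and arbitrary sub-exponential entries.

The computation in [LC19] is made for polynomials and extended by Hermite expansion. This last step is delicate, because the spike comes from a change of order $p^{-1/2}$ in the mean of $f$, which $L^2$ approximation does not control. The closest theorems on extreme eigenvalues assume smoothness. Fan and Montanari [FM19] treat odd $C^1$ kernels on Gaussian data and polynomials on symmetric data. Kogan, Nandy and Huang [KNH24] treat analytic kernels on Rademacher data.

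We settle the question for kernels of bounded variation. The approximation is proved whenever it is true, for the full mixture model of [LC19], and disproved in all other cases. The obstruction is an operator version of Esseen's lattice correction to the central limit theorem [Ess45]. It leaves the limiting spectrum unchanged, but it can erase a strong signal or amplify an arbitrarily weak one.

Section 2 sets up the model. Section 3 states the general results, Section 4 computes their effect on clustering, and Section 5 concludes. Proofs are in the appendices.

*Notations.* The norm $\|\cdot\|$ is the Euclidean or operator norm, $\xi\sim\mathcal N(0,1)$ has density $\varphi$, and $\hat{\mathfrak m}(\omega)=\int e^{-\imath\omega u}\mathfrak m(du)$. Limits of random quantities are in probability. An event holds *w.o.p.* if its probability is $1-O(p^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le p^\epsilon Y$ w.o.p. for every $\epsilon>0$.

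## 2 System model and preliminaries

### 2.1 Basic setting

Let $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^p$ have i.i.d. entries of a fixed law $\zeta$ with mean zero, variance one and all moments finite. There are two classes $\mathcal C_1,\mathcal C_2$ of size $n/2$, and
$$\mathbf x_i=\boldsymbol\mu_a+\mathbf C_a^{1/2}\mathbf z_i,\qquad \mathbf C_a=\mathbf I_p+\mathbf E_a,\qquad i\in\mathcal C_a .$$

**Assumption 1** (as in [LC19])**.** As $p\to\infty$ through the integers, $p/n\to c\in(0,\infty)$ and
$$\|\boldsymbol\mu_a\|=O(1),\quad \|\mathbf E_a\|=O(p^{-1/4}),\quad \operatorname{tr}\mathbf E_a=O(\sqrt p),\quad \|\mathbf E_a\|_F^2=O(\sqrt p).$$

**Assumption 2.** The function $f$ has bounded variation on $\mathbb R$, each $f(x)$ lies between $f(x^-)$ and $f(x^+)$, and $\mathbb Ef(\xi)=0$.

Such an $f$ is bounded and almost everywhere continuous. Its $L^2$ distance to a fixed polynomial under the law of $\mathbf z_1^\top\mathbf z_2/\sqrt p$ thus converges to the Gaussian distance, so $f$ meets the assumptions of [LC19, LCM21].

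Let $\mathbf K=\{\delta_{i\ne j}f(\mathbf x_i^\top\mathbf x_j/\sqrt p)/\sqrt p\}$, and define $\mathbf K_N$ likewise from the $\mathbf z_i$. With $df$ the Stieltjes measure of $f$, put
$$a_1=\mathbb E[\xi f(\xi)]=\int\varphi\,df,\qquad \sqrt2\,a_2=\mathbb E[\xi^2f(\xi)]=\int u\varphi(u)\,df(u),\qquad \nu=\mathbb Ef(\xi)^2 .$$
The low-rank term of [LC19] is, for $i\in\mathcal C_a$ and $j\in\mathcal C_b$,
$$[\tilde{\mathbf K}_I]_{ij}=\frac1p\Big(a_1\ell_{ij}+\frac{a_2}{\sqrt2}\tau_{ab}\Big),$$
where
$$\ell_{ij}=\boldsymbol\mu_a^\top\boldsymbol\mu_b+\boldsymbol\mu_b^\top\mathbf z_i+\boldsymbol\mu_a^\top\mathbf z_j,\qquad \tau_{ab}=\frac{\operatorname{tr}(\mathbf C_a\mathbf C_b)-p}{\sqrt p}.$$
Their Theorem 2 prints $a_2$ where their Proposition 2 gives $a_2/\sqrt2$. This factor plays no role in our counterexamples, which have $\mathbf E_a=\mathbf 0$.

### 2.2 Lattice laws and Rajchman measures

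Consider the closed subgroup of $\mathbb R$ generated by the products $(z_1-z_2)(z_3-z_4)$, with all $z_k\in\operatorname{supp}\zeta$. If it equals $h\mathbb Z$ with $h>0$, we call $\zeta$ *lattice of span $h$* and set $\mathcal R=(2\pi/h)\mathbb Z$. Otherwise $\zeta$ is *non-lattice* and $\mathcal R=\{0\}$. The Rademacher law has span $4$.

A lattice law is discrete. If $z_0$ is one of its atoms, then
$$\mathbf z^\top\mathbf z'\in\alpha(\mathbf z)+\alpha(\mathbf z')+h\mathbb Z,\qquad \alpha(\mathbf z)=\Big(z_0\sum_kz_k-\frac{pz_0^2}2\Big)\bmod h. \tag{1}$$

A finite signed measure $\mathfrak m$ is *Rajchman* if $\hat{\mathfrak m}$ vanishes at infinity; see [Lyo95]. Absolutely continuous measures are Rajchman, and so are some singular ones. Measures with an atom are not, nor is the Cantor measure. If $\mathfrak m$ is Rajchman and $g\in L^1(|\mathfrak m|)$, then $g\mathfrak m$ is Rajchman, by approximating $g$ with trigonometric polynomials. Hence $df$, $|df|$ and $\varphi\,df$ are Rajchman together.

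### 2.3 Limiting spectrum of $\mathbf K_N$

By [CS13, DV13], the spectral measure of $\mathbf K_N$ tends to a law $\mathcal L$. Its transform $G(\lambda)=\int(\lambda-x)^{-1}\mathcal L(dx)$ solves
$$\lambda=\Phi(G):=\frac1G+\frac{a_1^2G}{c-a_1G}+\frac{\nu-a_1^2}{c}\,G. \tag{2}$$
Let $\lambda_+=\max\{|x|:x\in\operatorname{supp}\mathcal L\}$. It is continuous in $(a_1,\nu)$, and it is the right edge of $\mathcal L$ when $a_1\ge0$ [FM19]. We use the following case of [FM19, Theorem 1.7]: *if $\zeta$ is bounded and symmetric and $f$ is an odd polynomial, then $\|\mathbf K_N\|\to\lambda_+$.*

## 3 Theoretical results

The analysis has two steps. We first study $f(\mathbf x^\top\mathbf x'/\sqrt p)$ as an integral operator, expanding $f$ in Fourier modes. We then pass to matrices by a sampling inequality. Its logarithmic loss is harmless, because the entries of $\sqrt p(\mathbf K-\mathbf K_N)$ have polynomially small mean square.

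### 3.1 Fourier modes of the kernel

For a function $D(\mathbf z,\mathbf z')$, let $\|D\|_{\rm op}$ be the norm of its integral operator on $L^2(\zeta^{\otimes p})$. Fix classes $a,b$, and let $\mathbf x,\mathbf x'$ be samples from them, built from independent $\mathbf z,\mathbf z'$. Let $\ell,\tau$ be the corresponding $\ell_{ij},\tau_{ab}$, and set
$$W_s=e^{\imath s\,\mathbf x^\top\mathbf x'},\qquad W^0_s=e^{\imath s\,\mathbf z^\top\mathbf z'}.$$

**Proposition 1** (Fourier modes)**.** *Let Assumption 1 hold.*

*(i) Uniformly for $s=\omega/\sqrt p$ with $|\omega|\le\log p$,*
$$\|W_s^0-e^{-\omega^2/2}\|_{\rm op}\prec p^{-1/2},\qquad \Big\|W_s-W_s^0-\frac{e^{-\omega^2/2}}{\sqrt p}\Big(\imath\omega\ell-\frac{\omega^2\tau}2\Big)\Big\|_{\rm op}\prec p^{-3/4}.$$

*(ii) For each $\Lambda$ there is $C_\Lambda$ such that, for $|s|\le\Lambda$,*
$$\|W_s\|_{\rm op}+\|W^0_s\|_{\rm op}\le C_\Lambda\big(e^{-p\operatorname{dist}(s,\mathcal R)^2/16}+p^{-5}\big).$$

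The low frequencies produce $\tilde{\mathbf K}_I$. A lattice law also responds at frequencies $\omega\approx2\pi k\sqrt p/h$. A jump of $f$ has amplitude of order $p^{-1/2}$ there, which is exactly the order of the spike.

### 3.2 The equivalent for lattice data

**Theorem 1** (Lattice equivalent)**.** *Let Assumptions 1–2 hold, let $\zeta$ have span $h$, and let $\mathbf C_a=\sigma_a^2\mathbf I_p$ with $\sigma_a>0$. For $i\in\mathcal C_a$ and $j\in\mathcal C_b$, put $\hat\ell_{ij}=\mathbf x_i^\top\mathbf x_j-\sigma_a\sigma_b\mathbf z_i^\top\mathbf z_j$ and*
$$[\hat{\mathbf K}_I]_{ij}=\delta_{i\neq j}\frac hp\sum_{w\in\alpha(\mathbf z_i)+\alpha(\mathbf z_j)+h\mathbb Z}\varphi\Big(\frac w{\sqrt p}\Big)\Big[f\Big(\frac{\sigma_a\sigma_bw+\hat\ell_{ij}}{\sqrt p}\Big)-f\Big(\frac w{\sqrt p}\Big)\Big].$$
*Then, for every $\epsilon>0$, $\|\mathbf K-\mathbf K_N-\hat{\mathbf K}_I\|\le p^{-1/4+\epsilon}$ with probability tending to one.*

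Take $\mathbf E_a=\mathbf 0$. A jump of $f$ then contributes in proportion to $h$ times the signed number of lattice points that the shift $\ell_{ij}$ carries across it. This is $\ell_{ij}$ rounded, with an error of at most $h$. In particular,
$$\|\hat{\mathbf K}_I-\tilde{\mathbf K}_I\|\le\frac hc\int\varphi\,|df|+o(1).$$
The example of Section 4 attains this order in $h$.

### 3.3 The exact range of universality

**Theorem 2** (Dichotomy)**.** *Fix $\zeta$, $c$ and a function $f$ satisfying Assumption 2. The following are equivalent.*

*(a) $\|\mathbf K-\mathbf K_N-\tilde{\mathbf K}_I\|\to0$ for every mixture satisfying Assumption 1.*

*(b) $\zeta$ is non-lattice or $df$ is Rajchman.*

*Moreover, (a) holds for every $\zeta$ when $f$ is a polynomial.*

A nonconstant step function therefore satisfies (a) exactly for non-lattice data.

**Remark 1** (Two repairs that fail)**.** Continuity of $f$ does not restore (a), as the centered Cantor function shows. Matching finitely many Gaussian moments does not either. Indeed, the Gaussian moment vector is interior to the convex hull of the moment curve, so it is matched by a law on finitely many rational points, which is a lattice law.

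## 4 Practical consequences: non-universality of binary kernels

Consider the symmetric ternary kernels of [LC19, LCM21],
$$f_t(x)=\operatorname{sign}(x)1_{|x|>t},\qquad a_1=2\varphi(t),\qquad \nu=\mathbb P(|\xi|>t),\qquad t\ge0.$$
For $h>1$, let $\zeta_h$ give mass $1/(2h)$ to each of $\pm\sqrt h$ and the rest to $0$. It has span $h$, and $\mathbf z_i^\top\mathbf z_j\in h\mathbb Z$. The norm of the null model behaves as expected.

**Proposition 2** (Edge for discontinuous kernels)**.** *If $\zeta=\zeta_h$ and $f$ is odd and satisfies Assumption 2, then $\|\mathbf K_N\|\to\lambda_+$.*

Now let $\mathbf x_i=y_i\sqrt m\,\mathbf e_1+\mathbf z_i$, with labels $y_i=\pm1$. The prediction of [LCM21] is an informative outlier exactly when
$$\Omega(m):=1-\frac c{m^2}-\frac{c\,(\nu/a_1^2-1)}{(1+m)^2}>0 .$$
To state what happens instead, let $1+m_h$ and $(b_1,b_2)$ be the top eigenvalue and unit eigenvector of
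$$\boldsymbol\Gamma_h=\frac14\begin{pmatrix}3&\sqrt{2h-1}\\ \sqrt{2h-1}&2h-1\end{pmatrix}.$$
Thus $m_h=\frac14\big(h-3+\sqrt{h^2-2h+3}\big)$. Put
$$\gamma_h=\frac1{2h}\Big(b_1+\frac{2h-3}{\sqrt{2h-1}}\,b_2\Big)^2 .$$
Both $m_h$ and $\gamma_h$ are positive for $h\ge2$. As $h\to\infty$, $m_h\sim h/2$ and $\gamma_h\to1$.

**Theorem 3** (Clustering depends on the arithmetic of $p$)**.** *Fix $t\ge0$ and $h\ge2$, and take $f=f_t$ and $\zeta=\zeta_h$. Let $0<m\le h/25$, where $m$ may depend on $p$. Put $\theta_p=\operatorname{dist}(t\sqrt p,h\mathbb Z)$.*

*(i) If $\theta_p>m+2\sqrt{mh}$, then $\mathbf K=\mathbf K_N$, so $\mathbf K$ carries no information on the labels.*

*(ii) Let $p\to\infty$ along dimensions with $\theta_p<m$. If $\Omega(m_h)\le0$, then $\lambda_{\max}(\mathbf K)\to\lambda_+$. If $\Omega(m_h)>0$, the top eigenvalue is isolated and its unit eigenvector $\hat{\mathbf v}$ satisfies*
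$$\frac1n(\hat{\mathbf v}^\top\mathbf y)^2\to\gamma_h\,\Omega(m_h).$$

The limit in (ii) does not involve $m$. The prediction thus fails in both directions.

*Ternary kernels.* Fix any $t,c,m>0$ and take $h$ large. The sequence $t\sqrt p$ is equidistributed modulo $h$. Case (i) therefore occurs for a set of dimensions of density $1-O(\sqrt{m/h})$. Case (ii) occurs with density $2m/h$, and its overlap tends to $1$ as $h\to\infty$. By contrast, a cubic with the same $(a_1,a_2,\nu)$ has overlap $1-O(1/m)$ in all large dimensions, with a constant independent of $h$. This follows from Theorem 2, [FM19] and the Davis–Kahan inequality.

*The sign kernel.* For $t=0$, case (ii) occurs in every dimension. The law $\zeta_3$ shares its first five moments with the Gaussian. It gives $m_3=\sqrt6/4$ and $\Omega(m_3)\approx1-2.89\,c$. So for $n\ge3p$ the top eigenvector correlates with the labels even if $m\to0$ arbitrarily fast, whereas the linear kernel needs $m>\sqrt c$. No information bound is violated, since the labels can be read from the offsets of the raw data from the lattice.

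**Remark 2** (Rademacher data)**.** Here even the null model is affected. Let $f=\operatorname{sign}$, $p\equiv3\pmod4$ and $w_i=\prod_kz_{ik}$. The variables $w_iw_j\operatorname{sign}(\mathbf z_i^\top\mathbf z_j)$, $i<j$, are pairwise independent. Their mean is the top Fourier coefficient of majority, $-2^{1-p}\binom{p-1}{(p-1)/2}\sim-a_1/\sqrt p$. Hence $\mathbf w^\top\mathbf K_N\mathbf w/n\to-a_1/c$. The free convolution formula of [FM19] places $\operatorname{supp}\mathcal L$ above $-a_1-2/\sqrt c$. For small $c$, this odd kernel thus has a non-informative outlier.

## 5 Concluding remarks

For kernels of bounded variation, the spiked approximation has a single obstruction: a lattice in the data, together with high frequencies of $df$ that do not decay. Binary kernels on binary or ternary data have both.

Theorem 2 covers all covariances in Assumption 1, while the explicit correction of Theorem 1 is proved for scalar ones. Its form for general covariances remains open, as does a criterion for kernels of unbounded variation.

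## References

- [BGN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
- [CS13] X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2, 2013.
- [DLMY23] S. Dubova, Y. M. Lu, B. McKenna, H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. Preprint, 2023.
- [DV13] Y. Do, V. Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. *Random Matrices Theory Appl.* 2, 2013.
- [Ess45] C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.* 77, 1945.
- [FM19] Z. Fan, A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173, 2019.
- [KNH24] D. Kogan, S. Nandy, J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
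- [KRM25] C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. Preprint, 2025.
- [LC19] Z. Liao, R. Couillet. Inner-product kernels are asymptotically equivalent to binary discrete kernels. arXiv:1909.06788.
- [LCM21] Z. Liao, R. Couillet, M. W. Mahoney. Sparse quantized spectral clustering. *ICLR*, 2021.
- [Lyo95] R. Lyons. Seventy years of Rajchman measures. *J. Fourier Anal. Appl.*, Kahane special issue, 1995.
- [Rud99] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.
- [Tik18] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018.

## A From operators to matrices

We freely use the moment bounds
$$\mathbf v^\top\mathbf z\prec\|\mathbf v\|,\qquad \mathbf z^\top\mathbf A\mathbf z'\prec\|\mathbf A\|_F,\qquad \mathbf z^\top\mathbf A\mathbf z-\operatorname{tr}\mathbf A\prec\|\mathbf A\|_F.$$
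Write $X=\mathbf x^\top\mathbf x'/\sqrt p$ and $X^0=\mathbf z^\top\mathbf z'/\sqrt p$. By the Berry–Esseen theorem, w.o.p. in $\mathbf z$, every interval $I$ satisfies
$$\mathbb P(X^0\in I\mid\mathbf z)\le C(|I|+p^{-1/2}). \tag{3}$$
The next lemma is a standard use of decoupling; see [KRM25] for related bounds.

**Lemma 1.** *Let $\mathbf D=\{\delta_{i\ne j}D(\mathbf z_i,\mathbf z_j)\}$ and $\mathbf D'=\{D(\mathbf z_i,\mathbf z'_j)\}$, where the $\mathbf z_j'$ are independent copies. Let $\varrho^2$ be the expected largest squared norm of a row or column of $\mathbf D'$. Then*
$$\mathbb E\|\mathbf D\|\le4\,\mathbb E\|\mathbf D'\|\le C\big(n\|D\|_{\rm op}+\varrho\sqrt{\log n}\big).$$

*Proof.* The matrix $\mathbf D$ is four times the average of its restrictions to $I\times I^c$, over $I\subset[n]$. Each has the law of a submatrix of $\mathbf D'$, which gives the first inequality.

For $n$ independent vectors in a Hilbert space, Rudelson's inequality [Rud99], applied in their span after symmetrization, gives
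$$\mathbb E\Big\|\sum v_i\otimes v_i\Big\|\le2\Big\|\sum\mathbb E\,v_i\otimes v_i\Big\|+C\log n\;\mathbb E\max_i\|v_i\|^2 .$$
Apply it to the rows of $\mathbf D'$, given the $\mathbf z_j'$. The second moment matrix of a row is the Gram matrix of the functions $D(\cdot,\mathbf z_j')$. A second application, to these functions, bounds its expected norm by $2n\|D\|_{\rm op}^2+C\varrho^2(\log n)/n$, using Jensen's inequality for the last term. ∎

## B Proof of Proposition 1

Write $\mathbf B=\mathbf C_a^{1/2}\mathbf C_b^{1/2}=\mathbf I_p+\mathbf F$. Expanding the square roots gives $\|\mathbf F\|=O(p^{-1/4})$ and $\operatorname{tr}\mathbf F=O(\sqrt p)$. In particular $X-X^0\prec p^{-1/4}$. Let $\chi$ be the characteristic function of $\zeta$.

For any $D$,
$$\|D\|_{\rm op}\le\|\mathbb E_{\mathbf z'}D\|_{L^2}+\|\mathbb E_{\mathbf z}D\|_{L^2}+\sup_{g,g'}\big|\mathbb E[g(\mathbf z)g'(\mathbf z')D]\big|,$$
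where $g,g'$ are centered with unit $L^2$ norm.

**Item (i): conditional means.** Put $\mathbf v=\mathbf C_b^{1/2}\mathbf x$ and $\mathbf v'=\mathbf C_a^{1/2}\mathbf x'$. Then
$$\mathbb E_{\mathbf z'}W_s=e^{\imath s\,\mathbf x^\top\boldsymbol\mu_b}\prod_k\chi(sv_k).$$
We have $\max_k|v_k|\prec1$ and $\|\mathbf v-\mathbf z\|\prec p^{1/4}$, hence $\sum_k(v_k^3-z_k^3)\prec p^{3/4}$. Also
$$\|\mathbf v\|^2-\|\mathbf z\|^2=\sqrt p\,\tau+O_\prec(p^{1/4}),\qquad \mathbf x^\top\boldsymbol\mu_b=\mathbb E_{\mathbf z'}\ell+O_\prec(p^{-1/4}).$$
Expanding $\log\chi$ to third order yields $\mathbb E_{\mathbf z'}W_s^0=e^{-\omega^2/2}+O_\prec(p^{-1/2})$ and
$$\mathbb E_{\mathbf z'}W_s=\mathbb E_{\mathbf z'}W_s^0\cdot\exp\Big(\frac{\imath\omega\,\mathbb E_{\mathbf z'}\ell-\omega^2\tau/2}{\sqrt p}+O_\prec(p^{-3/4})\Big).$$
These give the required $L^2$ bounds. The means over $\mathbf z$ are symmetric.

**Item (i): centered part.** Constants and $\ell$ do not contribute here. Write $g=\sum_kg_k$, where the $g_k$ are the martingale differences along the coordinates, so that $\sum_k\mathbb E|g_k|^2=1$. Do the same for $g'$.

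As in the Efron–Stein inequality, let $d_k$ and $d_l'$ be the increments from resampling $z_k$ and $z_l'$. Any function not involving $z_k$ is orthogonal to $g_k$. So in $\mathbb E[g_kg_l'W_s]$ we may replace $W_s$ by its double difference in these two coordinates. This gives
$$\mathbb E[gg'W_s]=\mathbb E[W_sAA']+\mathbb E\sum_{k,l}g_kH_{kl}g_l',$$
where
$$A=\sum_kg_k(e^{\imath sd_kv_k'}-1),\qquad A'=\sum_lg'_l(e^{\imath sd'_lv_l}-1),$$
$$H_{kl}=W_s\,e^{\imath s(d_kv_k'+d_l'v_l)}\big(e^{\imath sd_kd_l'B_{kl}}-1\big).$$
Each of the $O(p^2)$ terms is at most $4|g_kg_l'|$ in modulus. By Cauchy–Schwarz we may therefore restrict to w.o.p. events, uniformly in $g,g'$.

On such an event, all $d_k,d_k',v_k,v_k'$ are at most $p^\epsilon$ in modulus, and
$$|A|\le|s|\,\Big|\sum_kg_kd_k1_{|d_k|\le p^\epsilon}v_k'\Big|+s^2p^{4\epsilon}\sum_k|g_k| .$$
The vector $\mathbf v'$ is independent of $(g_k,d_k)_k$, and $\|\mathbb E\mathbf v'\mathbf v'^\top\|=O(1)$. The right side thus has $L^2$ norm $O(p^{-1/2+5\epsilon})$. The same holds for $A'$, so $\mathbb E[W_sAA']\prec p^{-1}$.

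Next,
$$\|\mathbf H-\imath sW_s^0\operatorname{diag}(d_kd_k')\|\prec p^{-3/4}.$$
Indeed, $W_s-W_s^0\prec p^{-1/4}$ and $\|\mathbf B-\mathbf I_p\|=O(p^{-1/4})$. The phases act as diagonal matrices $\mathbf I_p+O_\prec(p^{-1/2})$. The quadratic remainder is entrywise $O_\prec(B_{kl}^2/p)$, and $(B_{kl}^2)$ has bounded row and column sums. Therefore
$$\mathbb E[gg'W_s]=\imath s\,\mathbb E\Big[W_s^0\sum_kg_kg_k'd_kd_k'\Big]+O_\prec(p^{-3/4}).$$
The main term is $O_\prec(p^{-1/2})$ and is the same for the null mixture. This proves (i).

**Item (ii).** It suffices to treat $W_s$. The means contribute unimodular factors in one variable each, which do not change the norm. Let $\mathbf d,\mathbf d'$ be independent, each a difference of two copies of $\mathbf z$, and let $\psi=|\chi|^2$. Bounding the operator norm by the Schatten 4-norm gives the classical symmetrization
$$\|W_s\|_{\rm op}^4\le\mathbb Ee^{\imath s\,\mathbf d^\top\mathbf B\mathbf d'}=\mathbb E\prod_k\psi\big(s[\mathbf B\mathbf d']_k\big).$$
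Write $s=s_0+\eta$, with $s_0$ a nearest point of $\mathcal R$. Since $s_0d_k'$ is a period of $\psi$, the product equals $\prod_k\psi(w_k)$, where $\mathbf w=\eta\mathbf d'+s\mathbf F\mathbf d'$. W.o.p.,
$$\max_k|d_k'|\le p^{1/12},\quad \max_k|[\mathbf F\mathbf d']_k|\le p^{-1/5},\quad\|\mathbf d'\|^2\ge p,\quad|\mathbf d'^\top\mathbf F\mathbf d'|\le C\sqrt p .$$

Suppose $|\eta|\le p^{-1/6}$. Then all $w_k=o(1)$, so the product is at most $e^{-\|\mathbf w\|^2/2}$. Moreover
$$\|\mathbf w\|\ge|\mathbf d'^\top\mathbf w|/\|\mathbf d'\|\ge|\eta|\sqrt p-C\Lambda .$$
The product is thus at most $C_\Lambda e^{-p\eta^2/4}$.

Suppose $|\eta|>p^{-1/6}$. The function $\mathbb E[1-\psi(\eta d_1')]=1-\mathbb E\cos(\eta d_1d_1')$ vanishes only on $\mathcal R$. By compactness it is at least $\kappa\eta^2$, for some $\kappa=\kappa(\Lambda)>0$. Hoeffding's inequality gives $\sum_k(1-\psi(\eta d_k'))\ge\kappa p^{2/3}/2$ w.o.p. The function $\sqrt{1-\psi}$ is 1-Lipschitz, and $\|s\mathbf F\mathbf d'\|=o(p^{1/3})$. Hence $\sum_k(1-\psi(w_k))\ge\kappa p^{2/3}/4$, and the product is at most $e^{-\kappa p^{2/3}/4}$. ∎

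## C Proof of Theorem 1

**One lattice point.** Write $\alpha,\alpha'$ for $\alpha(\mathbf z),\alpha(\mathbf z')$. By (1), $N=(\mathbf z^\top\mathbf z'-\alpha-\alpha')/h$ is an integer, so
$$1_{N=k}=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{-\imath s(hk+\alpha+\alpha')}W_s^0\,ds .$$
Proposition 1(ii) disposes of $|s|>(\log p)/\sqrt p$. On the remaining range, $e^{-\imath s\alpha}$ and $e^{-\imath s\alpha'}$ are uniformly $1+O_\prec(p^{-1/2})$. Proposition 1(i) then gives, uniformly in $k$,
$$\|1_{N=k}-\pi_k\|_{\rm op}\prec p^{-1},\qquad \pi_k=\frac h{\sqrt p}\varphi\Big(\frac{hk}{\sqrt p}\Big).$$
By (3) and Chernoff's bound, this kernel has $\varrho^2=O(\sqrt p)$. Lemma 1 yields
$$\sup_k\mathbb E\|\mathbf R_k\|\prec p^{1/4},\qquad \mathbf R_k=\{\delta_{i\ne j}(1_{N_{ij}=k}-\pi_k)\}. \tag{4}$$

**One jump.** Up to a constant, $f$ is the integral against $df(u)$ of convex combinations of $1_{x>u}$ and $1_{x\ge u}$. It suffices to bound the expected error for these steps, uniformly in $u$, on the w.o.p. event
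$$\mathcal G=\{|N_{ij}|\le p^{1/2+\epsilon}\text{ and }|\hat\ell_{ij}|\le p^\epsilon\text{ for all }i\ne j\}.$$
Take $f=1_{x>u}$; the other case is identical. On $\mathcal G$, for $i\neq j$,
$$\sqrt p\,[\mathbf K-\mathbf K_N]_{ij}=\sum_{|k|\le p^{1/2+\epsilon}}1_{N_{ij}=k}\,P^k_{ij},$$
where
$$P_{ij}^k=1\{\sigma_a\sigma_b(\alpha_i+\alpha_j+hk)+\hat\ell_{ij}>u\sqrt p\}-1\{\alpha_i+\alpha_j+hk>u\sqrt p\}.$$
The trace condition gives $\sigma_a=1+O(p^{-1/2})$. So only the $O(p^\epsilon)$ indices with $|hk-u\sqrt p|\le Cp^\epsilon$ contribute.

On each class block, $\hat\ell_{ij}$ is a function of $i$ plus a function of $j$. Both indicators are thus of the form $1\{r_i>r'_j\}$, with integer ranks $r_i,r_j'\le2n$. Splitting by the first binary digit where the ranks differ writes this pattern as a sum of $O(\log n)$ block-diagonal patterns. Hadamard multiplication by each is a contraction. This is the usual bound for triangular truncation.

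By (4), replacing $1_{N_{ij}=k}$ with $\pi_k$ therefore changes $\mathbf K-\mathbf K_N$ by $O(p^{-1/4+2\epsilon})$ in expected norm on $\mathcal G$. Replacing $hk$ with $hk+\alpha_i+\alpha_j$ inside $\pi_k$ changes each entry by $O(p^{-3/2+\epsilon})$. Restoring the terms $|k|>p^{1/2+\epsilon}$ is negligible. The result is $\hat{\mathbf K}_I$, and Markov's inequality concludes. ∎

## D Proof of Theorem 2

**(b) implies (a).** Fix a class block and let
$$D=f(X)-f(X^0)-p^{-1/2}\big(a_1\ell+a_2\tau/\sqrt2\big).$$
W.o.p., $|f(X)-f(X^0)|\le|df|([X^0-p^{-1/5},X^0+p^{-1/5}])$. By (3), this bounded variable has mean $O(p^{-1/5})$ given either argument, w.o.p. Chernoff's bound gives $\varrho^2=O(p^{4/5})$. The diagonal of $\tilde{\mathbf K}_I$ is negligible. By Lemma 1, it remains to prove $\|D\|_{\rm op}=o(p^{-1/2})$.

Let $s_1=\min(1,\pi/h)$, with $s_1=1$ in the non-lattice case, and fix $\Lambda>1$. For $\mathfrak m\in\{df,|df|\}$, Proposition 1(ii) and (b) give
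$$\int_{|s|\le s_1}\|W_s\|_{\rm op}ds\le\frac C{\sqrt p},\qquad\int_{s_1\le|s|\le\Lambda}|\hat{\mathfrak m}(s\sqrt p)|\,\|W_s\|_{\rm op}ds=o(p^{-1/2}). \tag{5}$$
Here $C$ does not depend on $\Lambda$, and the same bounds hold for $W_s^0$.

Take an even Schwartz probability density $\rho$ with $\hat\rho$ supported in $[-1,1]$. Put $L=\Lambda\sqrt p$ and $f_L=f*L\rho(L\,\cdot)$. A suitable multiple $\rho_1$ of $\rho*(1+x^2)^{-1}$ satisfies $\rho_1(x)\ge\int_{|y|\ge|x|}\rho$. Hence
$$|f-f_L|(X)\le\int\rho_1(L(X-u))\,|df|(du)=\frac1{2\pi\Lambda}\int_{-\Lambda}^\Lambda\hat\rho_1(s/\Lambda)\,\widehat{|df|}(s\sqrt p)\,W_s\,ds .$$
A pointwise majorant of the modulus of a kernel also bounds its operator norm. By (5),
$$\limsup_p\sqrt p\,\|(f-f_L)(X)\|_{\rm op}\le C/\Lambda,$$
and likewise for $X^0$.

Fourier inversion gives
$$f_L(X)-f_L(X^0)=\frac1{2\pi}\int\hat\rho(\omega/L)\,\widehat{df}(\omega)\,\frac{W_{\omega/\sqrt p}-W^0_{\omega/\sqrt p}}{\imath\omega}\,d\omega. \tag{6}$$
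The range $|\omega|>\log p$ contributes $o(p^{-1/2})$, by Proposition 1(ii) and (5). The range $|\omega|<1/p$ contributes $O(1/p)$, since the fraction is at most $|X-X^0|$ in modulus. On the rest we apply Proposition 1(i). Up to $o(p^{-1/2})$ in operator norm, (6) equals
$$\frac1{2\pi\sqrt p}\int\widehat{df}(\omega)e^{-\omega^2/2}\Big(\ell+\frac{\imath\omega\tau}2\Big)d\omega=\frac1{\sqrt p}\Big(\ell\int\varphi\,df+\frac\tau2\int u\varphi(u)\,df(u)\Big).$$
This is the term subtracted in $D$. Letting $\Lambda\to\infty$ proves (a).

**Polynomials.** Multiply $f$ by a smooth cutoff at scale $p^\epsilon$. W.o.p. this changes neither $\mathbf K$ nor $\mathbf K_N$, and it changes $a_1,a_2$ by $o(1)$. The new function has Lipschitz constant and total variation $O(p^{C\epsilon})$. It also satisfies $\widehat{df}(\omega)=O(p^{-2}\omega^{-2})$ for $|\omega|\ge1$.

Formula (6) without $\hat\rho$ gives $\|D\|_{\rm op}\prec p^{-3/4+C\epsilon}$, and the Lipschitz bound gives $\varrho\prec p^{1/4+C\epsilon}$. Lemma 1 concludes for small $\epsilon$.

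**(a) implies (b).** Let $\zeta$ have span $h$, and let $z_*\neq0$ be an atom. For $\theta\in[0,h]$, take $\mathbf E_a=\mathbf 0$, $\boldsymbol\mu_1=(\theta/z_*)\mathbf e_1$ and $\boldsymbol\mu_2=\mathbf 0$.

Let $\mathbf A(\theta)$ be the submatrix of $\hat{\mathbf K}_I-\tilde{\mathbf K}_I$ with rows $\mathcal C_1$ and columns $\{j\in\mathcal C_2:z_{j1}=z_*\}$. Both dimensions are of order $n$ w.o.p., and $\ell_{ij}=\theta$ there. The norms $\|\mathbf A(\theta)\|$ are uniformly bounded. By (a) and Theorem 1, they tend to zero for each $\theta$. Dominated convergence gives $\mathbb E\int_0^h\|\mathbf A(\theta)\|d\theta\to0$.

Put $r_{ij}(u)=(u\sqrt p-\alpha_i-\alpha_j)\bmod h$. For all but countably many $\theta$,
$$pA_{ij}(\theta)=\int\varphi(u)\big(h1_{r_{ij}(u)<\theta}-\theta\big)df(u)+\beta_{ij}+O(p^{-1/2}),$$
where $\beta_{ij}$ accounts for jumps at lattice points and does not depend on $\theta$. With $s_0=2\pi/h$,
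$$\int_0^he^{-\imath s_0\theta}(h1_{r<\theta}-\theta)\,d\theta=\frac h{\imath s_0}e^{-\imath s_0r}.$$
Consequently
$$\int_0^he^{-\imath s_0\theta}A_{ij}(\theta)\,d\theta=\frac{h}{\imath s_0p}\,e^{\imath s_0\alpha_i}e^{\imath s_0\alpha_j}\,\widehat{\varphi\,df}(s_0\sqrt p)+O(p^{-3/2}).$$
The main term has rank one and entries of constant modulus. It follows that $\widehat{\varphi\,df}(s_0\sqrt p)\to0$. This transform is uniformly continuous, and the gaps of the sequence $\sqrt p$ tend to zero. So $\varphi\,df$ is Rajchman, and hence so is $df$. ∎

## E Proof of Proposition 2

Assume $f\not\equiv0$. Write $\mathbf K_N(g)$ for the null matrix of a function $g$, and $\|g\|_k$ for its Gaussian $L^k$ norm.

**Reduction.** Fix $\epsilon>0$. Approximate $f$ within $\epsilon$ in $L^4$ by an odd polynomial, and add the Hermite components of the error up to degree $30$. This gives an odd polynomial $q$ such that $r=f-q$ is orthogonal to all polynomials of degree at most $30$, with $0<\|r\|_4\le C\epsilon$.

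Let $\mathcal X=\{x\in h\mathbb Z/\sqrt p:|x|\le\log p\}$. Riemann sums over $\mathcal X$ converge to the Gaussian integrals. So there are odd polynomials $q_p$ of degree at most $30$, with coefficients tending to zero, such that $r_p=(r-q_p)1_{\mathcal X}$ satisfies
$$\sum_{x\in\mathcal X}r_p(x)\varphi(x)x^j=0,\qquad0\le j\le30. \tag{7}$$
W.o.p., $\mathbf K_N(f)=\mathbf K_N(q)+\mathbf K_N(q_p)+\mathbf K_N(r_p)$. By [FM19], the first norm converges to the edge for $q$, and the second converges to zero. By continuity of the edge, it suffices to prove $\limsup\mathbb E\|\mathbf K_N(r_p)\|\le C\epsilon$.

**The operator of $r_p$.** For complex $\omega$ and $s=\omega/\sqrt p$, the operator $V(\omega)=e^{\omega^2/2}W_s^0$ is the $p$-th tensor power of the operator with kernel $e^{s^2/2+\imath szz'}$ on $L^2(\zeta_h)$. With respect to constants and centered functions, the latter has blocks
$$\begin{pmatrix}1+O(|s|^3)&O(|s|^2)\\O(|s|^2)&O(|s|)\end{pmatrix},$$
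and hence norm at most $1+O(|s|^3)$. Thus $V$ is analytic and uniformly bounded on $|\omega|\le p^{1/6}$. By Cauchy's estimates, on $|\omega|\le\log p$ it is within $O(p^{-5})$ of its Taylor polynomial of degree $30$, whose coefficients are bounded.

Fourier inversion as in Appendix C, with Proposition 1(ii), now gives
$$1_{X^0=x}=\frac h{\sqrt p}\varphi(x)Q(x)+O(p^{-5}),\qquad x\in\mathcal X,$$
in operator norm, where $Q$ is an operator-valued polynomial of degree at most $30$. Since $\sup|r_p|\prec1$, (7) yields $\|r_p(X^0)\|_{\rm op}=O(p^{-4})$.

**Removing the logarithm.** We use [Tik18, Theorem 1] in the following form. *Let $Y\in\mathbb R^n$ be centered with covariance $\boldsymbol\Sigma$, and suppose $\mathbb E\langle Y,v\rangle^4\le B(\mathbb E\langle Y,v\rangle^2)^2$ for all $v$. With probability at least $1-1/n$, $2n$ independent copies satisfy*
$$\Big\|\sum Y_iY_i^\top\Big\|\le C\|\boldsymbol\Sigma\|\Big(\max_iY_i^\top\boldsymbol\Sigma^{-1}Y_i+n\sqrt B\Big).$$

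Condition on $\mathbf z_1',\dots,\mathbf z_n'$, and let $Y$ have coordinates $Y(j)=r_p(\mathbf z^\top\mathbf z_j'/\sqrt p)$. It is centered by symmetry.

Consider a mixed moment of $Y$ of order two or four in which some index $j$ occurs once. Its mean square over $\mathbf z'_j$ is $O_\prec(\|r_p(X^0)\|_{\rm op}^2)=O_\prec(p^{-8})$. By Markov's inequality, the squares of all such moments sum to at most $1/p$, with probability $1-O(p^{-2})$.

The Berry–Esseen and Hoeffding inequalities also give, w.o.p. and uniformly in $j$, $\mathbb E_{\mathbf z}Y(j)^k=\|r\|_k^k+o(1)$ for $k=2,4$. On these events,
$$\|\boldsymbol\Sigma-\|r\|_2^2\mathbf I_n\|=o(1),\qquad\sup_{\|v\|=1}\mathbb E_{\mathbf z}\langle Y,v\rangle^4\le3\|r\|_4^4+o(1).$$
So we may take $B=4\|r\|_4^4/\|r\|_2^4$. Hoeffding's inequality, given $\mathbf z_i$, shows that $\max_i\|Y_i\|^2\le2n\|r\|_2^2$ w.o.p.

The decoupled matrix therefore has norm at most $C\sqrt n\|r\|_4$, outside an event of probability $O(1/n)$. That event contributes $O(\sup|r_p|)=o(\sqrt p)$ to the expected norm. The first inequality of Lemma 1 completes the proof. ∎

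## F Proof of Theorem 3

Let $g_i=y_iz_{i1}$, which are i.i.d. with law $\zeta_h$. Then $\mathbf x_i^\top\mathbf x_j=\mathbf z_i^\top\mathbf z_j+\ell_{ij}$, with
$$\ell_{ij}=y_iy_j\big(m+\sqrt m(g_i+g_j)\big).$$
Since $m\le h/25$,
$$m\le|\ell_{ij}|\le m+2\sqrt{mh}<h/2 .$$
In case (i), no such shift carries a point of $h\mathbb Z$ to or across $\pm t\sqrt p$. Hence $\mathbf K=\mathbf K_N$.

**The spike in case (ii).** Here $\theta_p<|\ell_{ij}|<h/2$. Exactly one lattice point changes its value of $f_t$ under the shift. It lies within $h$ of $\pm t\sqrt p$, and the change is $\operatorname{sign}(\ell_{ij})$. Theorem 1 gives, in operator norm,
$$\mathbf K=\mathbf K_N+\frac{a_1h}{2p}\{\operatorname{sign}\ell_{ij}\}+o(1).$$

Let $\mathbf K_N'$ be $\mathbf K_N$ with all first coordinates set to zero. A shift by $z_{i1}z_{j1}=\pm h$ changes $f_t$ by $\pm1$ at exactly two lattice points, one near each of $\pm t\sqrt p$. Apply (4) in dimension $p-1$ to the nine blocks determined by $(z_{i1},z_{j1})$. This gives
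$$\mathbf K_N=\mathbf K_N'+\frac{a_1}p\{z_{i1}z_{j1}\}+o(1).$$
The added term is positive semidefinite of rank one. By Proposition 2, $\mathbf K'_N$ has limiting spectrum $\mathcal L$ and top eigenvalue tending to $\lambda_+$. Combining the two displays,
$$\mathbf K=\mathbf K_N'+\frac{a_1}p\{y_iy_j\Gamma(g_i,g_j)\}+o(1),\qquad\Gamma(g,g')=gg'+\frac h2\big(1_{g+g'\ge0}-1_{g+g'<0}\big).$$

Put $u_1=1_{g=\sqrt h}$ and $u_2=1_{g=0}-1_{g=-\sqrt h}$. Checking the nine values shows that
$$\Gamma=\tfrac h2\big(3u_1\otimes u_1+u_1\otimes u_2+u_2\otimes u_1+u_2\otimes u_2\big).$$
The functions $u_1,u_2$ are orthogonal in $L^2(\zeta_h)$, with squared norms $\frac1{2h}$ and $1-\frac1{2h}$. In the normalized basis, $\Gamma$ has matrix $\boldsymbol\Gamma_h$. Its top unit eigenfunction has squared mean $\gamma_h$. The spike thus has limiting eigenvalues $\vartheta_1=a_1(1+m_h)/c>\vartheta_2>0$.

**The outlier.** We follow the argument of [BGN11]. The matrix $\mathbf K_N'$ is independent of the $g_i$, and its law is invariant under conjugation by diagonal sign matrices. For $\lambda>\lambda_+$, let $\mathbf Q=(\lambda\mathbf I_n-\mathbf K_N')^{-1}$. Inserting independent signs and computing the variance gives, for any functions $\phi,\phi'$ on the three atoms,
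$$\frac1n\sum_{i,j}y_iy_j\phi(g_i)\phi'(g_j)Q_{ij}\to G(\lambda)\,\mathbb E[\phi\phi'] .$$
The convergence is locally uniform in $\lambda$. The same holds for $\mathbf Q^2$, with $-G'$ in place of $G$.

The determinant equation for eigenvalues above $\lambda_+$ therefore tends to $(1-\vartheta_1G)(1-\vartheta_2G)=0$. The function $\Phi$ of (2) is strictly convex on $(0,c/a_1)$, and $G$ inverts its decreasing branch. Since $1/\vartheta_1<c/a_1$, a root exists exactly when
$$-\frac{\Phi'(1/\vartheta_1)}{\vartheta_1^2}=1-\frac c{m_h^2}-\frac{c(\nu/a_1^2-1)}{(1+m_h)^2}=\Omega(m_h)>0 .$$
Without a root, $\lambda_{\max}(\mathbf K)\to\lambda_+$.

Otherwise the largest root is simple and solves $G(\lambda)=1/\vartheta_1$. Its eigenvector is asymptotically proportional to $\mathbf Q\,(y_i\phi_1(g_i))_i$, where $\phi_1$ is the top eigenfunction of $\Gamma$. The $o(1)$ error does not affect an isolated simple eigenvector in the limit. Hence
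$$\frac1n(\hat{\mathbf v}^\top\mathbf y)^2\to\gamma_h\frac{G(\lambda)^2}{-G'(\lambda)}=\gamma_h\,\Omega(m_h).\qquad∎$$
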